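# The power and the complexity of LP-based coefficient strengthening for 0–1 programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Coefficient strengthening is a presolving method: it overwrites a constraint by a stronger one and adds nothing to the model. We study the version in which each change is computed from the LP relaxation with one binary variable fixed. Every 0–1 program is shown to have a polynomial-size reformulation that this method alone solves, in any order, when the changes are rounded up to integers. Up to a factor logarithmic in the norm of the objective, the number of passes is at most the size of a depth-first enumeration tree with LP bounds and a fixed variable order. We also prove that finding any equivalent, row-wise dominating formulation that the method cannot improve is as hard as 0–1 programming itself. For the method used without other reductions, deciding whether some order of rounded changes closes the integrality gap is PSPACE-complete. Without rounding, termination in cyclic order is undecidable, even for a fixed number of variables and constraints.

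**Keywords** Integer programming · Presolving · Coefficient strengthening · Branch-and-bound · Computational complexity

## 1 Introduction

We study 0–1 programs

$$
\min\{c^Tx:\ Ax\le b,\ x\in\{0,1\}^n\}\tag{1}
$$

with integer data $A$, $b$ and $c$.

A solver can tighten the LP relaxation of (1) in two ways. Cutting plane methods add inequalities. They solve (1) in finitely many iterations [1, 2], and they can reproduce any branch-and-bound proof that branches on variables with at most one cut per node [3, 4]. Presolving methods [5] work in place. One of them, coefficient strengthening [6, 7], detects that a constraint has slack whenever some variable takes a certain value, and removes this slack.

Chen, Chen, Yang and Dai [8] extended coefficient strengthening to a family of cuts. They observed that these cuts can no longer replace the constraint they come from, and they proposed aggregation of constraints as a next step. This raises the question of how far one can get if aggregation is allowed but replacement is still required.

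The strongest use of aggregation in the slack test is to minimize the slack over the whole LP relaxation, with one variable fixed. We call the resulting method *LP-based coefficient strengthening*. Computing coefficients from auxiliary optimization problems is an established idea [7, 9], and LP-based tightening is iterated for big-M models in [10]. One change can enable another, so the method is repeated until the formulation is *stable*, that is, until no change is possible. Andersen and Pochet [9] proposed to judge a formulation by whether its coefficients can still be strengthened.

We prove the following results.

1. **Replacement is enough.** Every program (1) has a polynomial-size 0–1 reformulation for which every stable strengthening has an integral LP optimum (Theorem 1). If the changes are rounded up to integers, this optimum appears after $O(T\log(2+\|c\|_1))$ passes, in any order (Theorem 3). Here $T$ is the number of leaves of depth-first enumeration with LP bounds, where the variable order is fixed and solutions are recorded only at full depth.
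2. **Stability is hard to attain.** Although it can be tested in polynomial time, computing a stable strengthening by any algorithm is polynomially equivalent to solving (1) (Theorem 2).
3. **The best order is hard to find.** It is PSPACE-complete to decide whether some order of rounded changes closes the gap (Theorem 4).
4. **Termination is undecidable** for unrounded changes in cyclic order, even with a fixed number of variables and constraints (Theorem 5).

Constraints are never deleted, and the last two results concern the method without other presolving reductions.

The closest earlier results concern the tightening of variable bounds. The limit of linear bound propagation can be computed by linear programming for continuous variables [11] and is NP-hard to compute for general integer variables [12]. Limits of optimization-based domain reduction are studied in [13]. The hardness result of [12] needs large domains, whereas a bound of a binary variable changes at most once. The simulations in [3, 4] let the formulation grow with the tree. Galesi, Pudlák and Thapen [14] showed that cutting plane refutations need only constantly many inequalities in memory, but these are freely chosen and erased. In our setting, the constraints are written down once and the order of the changes is arbitrary.

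Several ingredients are borrowed. Lexicographic progress goes back to [1] and is also used in [14]. Our constraints (6) are linearized products in the sense of [15, 16], and conditional bounds for such products appear in [17]. Forcing integrality through a linear form with rapidly growing weights is the device of [18, 19]. Simulating machines by piecewise affine maps is classical [20].

Section 2 defines the method. Section 3 presents the reformulation and proves Theorems 1–3. Section 4 treats the order of the changes and termination. Section 5 lists some open questions.

We use the following notation. A *row* is an affine function $s$ and stands for the constraint $s(x)\ge0$. The sum of the absolute values of its coefficients, including the constant, is $\|s\|$. A *formulation* $F$ is a list of rows, possibly together with some fixings of variables. Its LP relaxation $P(F)$ consists of the points of the unit cube that satisfy them, and its *solutions* are the 0–1 points of $P(F)$. A *literal* is a function $x_j$ or $1-x_j$. As in [8], $s'$ *dominates* $s$ if every point of the cube with $s'\ge0$ has $s\ge0$.

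## 2 LP-based coefficient strengthening method

For a row $s$ of $F$ and a literal $\ell$ of an unfixed variable, let

$$
\delta(s,\ell)=\min\{s(x):\ x\in P(F),\ \ell(x)=1\}.\tag{2}
$$

The *step* $(s,\ell)$ acts as follows. If (2) is infeasible, it fixes the variable so that $\ell=0$. Otherwise, an *exact step* replaces $s$ by $s-\delta(s,\ell)\,\ell$. A *rounded step*, which requires integer data, replaces $s$ by $s-\lceil\delta(s,\ell)\rceil\,\ell$. Both keep the set of solutions, as one sees by considering $\ell=0$ and $\ell=1$ separately. The new row dominates the old one.

A *pass* is a finite sequence of steps in which every pair of a row and a literal of a still unfixed variable is tried. A formulation is *stable* if no step changes it.

**Remark 1** Let $s=b_0-a^Tx$, $a_j>0$ and $\ell=1-x_j$. If $P(F)$ is replaced by the cube in (2), the minimum is $b_0-\overline\alpha+a_j$, where $\overline\alpha$ is the maximal activity. When this is positive, we obtain the classical rule [8, Proposition 1]. By LP duality, (2) is the best value that the same activity computation gives after a nonnegative combination of rows is subtracted from $s$.

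**Example 1** The classical rule does not change the constraints $x_1+x_2\le1$, $x_1+x_3\le1$, $x_2+x_3\le1$. For the first row and $\ell=x_3$, however, (2) has value 1. The step overwrites this row by $x_1+x_2+x_3\le1$.

To cover algorithms that do not proceed by steps, we call $F'$ a *strengthening* of $F$ if it has the same solutions and arises by replacing each row by a dominating row and possibly fixing variables. Every sequence of steps produces a strengthening.

**Proposition 1** *Let $F$ have integer data, $n$ variables and $R$ rows, each of norm at most $S$.*

(1) *A sequence of rounded steps changes $F$ at most $n+2nRS$ times, and all coefficients keep polynomial encoding length.*

(2) *A stable strengthening of $F$ can be computed in polynomial time with an NP oracle.*

*Proof* At any time, an original row $s$ has become $s-\sum_\ell D_\ell\,\ell$ with integers $D_\ell\ge0$. If a step on this row and $\ell$ has value $\delta$ and minimizer $x$, then $D_\ell+\delta\le s(x)\le S$. Hence $D_\ell+\lceil\delta\rceil\le S$. Every change fixes a variable or increases some $D_\ell$, which proves the first part.

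For the second part, if $F$ has no solution, fix all variables to 0. Otherwise, fix the variables that are constant on the solutions. Then treat every pair $(s,\ell)$ once, using the oracle to take the minimum in (2) over the solutions only. The bound $D_\ell\le S$ holds as before. After a pair is treated, the row is tight at a solution with $\ell=1$. It stays tight there, because later changes neither increase the slack nor remove the solution. So the result is stable. □

In general a row can be strengthened in many incompatible ways. The next proposition identifies rows for which there is only one way.

**Proposition 2** *Let $s$ be a row of $F$ that is negative somewhere on the cube, and let $\ell$ be a literal. Suppose that every literal $\ell'\ne\ell$ equals 1 at some solution with $s=0$. Then, in every strengthening of $F$, the row that replaces $s$ is a positive multiple of $s-\theta\ell$ for some $\theta\ge0$. If the strengthening is obtained by steps, the row equals $s-\theta\ell$.*

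*Proof* Let $s'$ replace $s$. By the affine form of Farkas' lemma,

$$
s=\lambda s'+\mu_0+\sum_{\ell'}\mu_{\ell'}\,\ell'
$$

with nonnegative multipliers. If $s'$ is obtained by steps, we may take $\lambda=1$. In any case $\lambda>0$, since $s$ is negative somewhere on the cube. At a solution with $s=0$, all terms on the right are nonnegative and hence zero. Thus $\mu_0=0$ and $\mu_{\ell'}=0$ for all $\ell'\ne\ell$. □

## 3 Solving 0–1 programs by coefficient strengthening

### 3.1 The reformulation

We first turn (1) into the search for a lexicographically smallest vector. Let $K=\lceil\log_2(2\|c\|_1+1)\rceil$. Take four artificial variables $\alpha_1,\dots,\alpha_4$, variables $v_1,\dots,v_K$, and copies $x^0,\dots,x^K$ of $x$, all binary. Arrange them as

$$
z=(z_1,\dots,z_N)=(\alpha_1,\dots,\alpha_4,\ x^0,\ v_1,\ x^1,\ \dots,\ v_K,\ x^K).
$$

Define the cutoff values

$$
\gamma_i(v)=2^K-1-\|c\|_1-\sum_{h=1}^{i}2^{K-h}(1-v_h).
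$$

With $\alpha=\alpha_1+\dots+\alpha_4$, impose

$$
Ax^i\le b+M\alpha\mathbf 1,\qquad c^Tx^i\le\gamma_i(v)+M\alpha\qquad(i=0,\dots,K).\tag{3}
$$

Here $M$ is an integer of polynomial length, so large that (3) holds at every point of the cube with $\alpha\ge1$. Let $Q$ be the set of all $z\in[0,1]^N$ that satisfy (3), and let $z^*$ be its lexicographically smallest 0–1 point.

We will use the following *extension property*. If a 0–1 string ends with the block $x^i$ and satisfies (3) for the indices $0,\dots,i$, then appending $K-i$ copies of $(1,x^i)$ gives a point of $Q$.

**Proposition 3** *If (1) is infeasible, then $z^*=(0,0,0,1,0,\dots,0)$. Otherwise $z^*$ has $\alpha=0$, and its block $x^K$ is an optimal solution of (1).*

*Proof* The first statement is clear. Let (1) have optimal value $c^*$. Since $\gamma_0\ge\|c\|_1$, the extension property shows that $z^*$ has $\alpha=0$. It also shows that $z^*$ has $v_i=0$ exactly when $c^*\le\gamma_{i-1}-2^{K-i}$. By induction on $i$, the cutoff values at $z^*$ satisfy $\gamma_i-2^{K-i}<c^*\le\gamma_i$. For $i=K$ this gives $\gamma_K=c^*$. □

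For $m\le N$, put

$$
t_m(z)=\sum_{k=1}^m2^{m-k}z_k .
$$

For every unordered pair $j\ne k$, introduce a binary variable $d_{jk}=d_{kj}$ with

$$
d_{jk}\le z_j+z_k,\qquad d_{jk}\le2-z_j-z_k,\tag{4}
$$

$$
d_{jk}\ge z_j-z_k,\qquad d_{jk}\ge z_k-z_j.\tag{5}
$$

Finally, add the rows

$$
s_{m,j}:=\sum_{k\le m,\ k\ne j}2^{m-k}(z_k-z_j+d_{jk})\ \ge\ 0\qquad(2\le m\le N,\ 1\le j\le m).\tag{6}
$$

Let $F^*$ be the formulation (3)–(6), with the objective of minimizing $t_N$. It has integer data and can be built in polynomial time.

Under (4) and (5), $z_j=0$ implies $d_{jk}=z_k$, and $z_j=1$ implies $d_{jk}=1-z_k$. Therefore, on $P(F^*)$,

$$
z_j=0\ \Rightarrow\ s_{m,j}=2t_m,\qquad\qquad z_j=1\ \Rightarrow\ s_{m,j}=0.\tag{7}
$$

In particular, the solutions of $F^*$ correspond one-to-one to the 0–1 points of $Q$, and $z^*$ gives the unique optimal solution.

**Proposition 4** *In every strengthening of $F^*$, no variable is fixed and every problem (2) is feasible. The row that replaces $s_{m,j}$ is a positive multiple of*

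$$
s_{m,j}-\theta_{m,j}(1-z_j),\qquad 0\le\theta_{m,j}\le2^{m+1},\tag{8}
$$

*and equals (8) if the strengthening is obtained by steps.*

*Proof* Any assignment to at most three coordinates of $z$ extends to a solution, because a remaining artificial variable can be set to 1. So every literal equals 1 at some solution, which gives the first statement.

Every literal other than $1-z_j$ can be made equal to 1, together with $z_j=1$, by assigning at most three coordinates. The resulting solution has $s_{m,j}=0$ by (7). Moreover, $s_{m,j}<0$ when $z_j=1$ and all other variables are 0. So Proposition 2 applies. The upper bound on $\theta_{m,j}$ follows from (7) at a solution with $z_j=0$. □

### 3.2 Stable formulations

By (7), the row (8) is a linearization of $(2t_m-\theta_{m,j})(1-z_j)\ge0$. The next proposition shows that these rows force integrality wherever $2t_m$ does not exceed their coefficients.

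**Proposition 5** *Let $(z,d)$ be a point of the cube that satisfies (4). Let $2\le m\le N$ and $\varepsilon\ge0$, and suppose that*

$$
s_{m,j}(z,d)\ge2t_m(z)(1-z_j)-2\varepsilon\qquad(j=1,\dots,m).
$$

*Then $z_j(1-z_j)\le2^{m^2}\varepsilon$ for all $j\le m$. In particular, $z_1,\dots,z_m$ are integral if $\varepsilon=0$.*

*Proof* Write $\omega_k=2^{m-k}$, $f_j=z_j(1-z_j)$ and $e_{jk}=d_{jk}-z_j-z_k+2z_jz_k$. The two inequalities (4) say that

$$
e_{jk}\le2z_jz_k,\qquad e_{jk}\le2(1-z_j)(1-z_k).
$$

Adding them with the weights $1-z_j$ and $z_j$ gives $e_{jk}\le2f_j$. By symmetry, $e_{jk}\le2f_k$.

We use the first bound for $k>j$ and the second for $k<j$. Since $\sum_{j<k\le m}\omega_k=\omega_j-1$,

$$
-2\varepsilon\le s_{m,j}-2t_m(1-z_j)=\sum_{k\le m,\ k\ne j}\omega_ke_{jk}-2\omega_jf_j\le2\sum_{k<j}\omega_kf_k-2f_j .
$$

Thus $f_j\le E_j:=\varepsilon+\sum_{k<j}\omega_kf_k$. Now $E_1=\varepsilon$ and $E_{j+1}\le(1+\omega_j)E_j\le2^mE_j$, which proves the claim. □

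**Theorem 1** *For every stable strengthening $F'$ of $F^*$, the linear program $\min\{t_N:(z,d)\in P(F')\}$ has a unique optimal solution. This solution is integral and has $z=z^*$.*

*Proof* Let $\zeta$ be the optimal value. By stability, for each $j$ the row (8) with $m=N$ is tight at some point of $P(F')$ with $z_j=0$. At that point, (7) gives $\theta_{N,j}=2t_N\ge2\zeta$.

Hence every optimal solution satisfies

$$
s_{N,j}\ge2\zeta(1-z_j)=2t_N(z)(1-z_j)\qquad(j=1,\dots,N).
$$

By Proposition 5, $z$ is integral, and then (4) and (5) determine an integral $d$. Since $F'$ has the same solutions as $F^*$, we get $z=z^*$. □

**Remark 2** The proof uses stability only for the $N$ pairs $(s_{N,j},1-z_j)$. It remains valid if arbitrary valid cuts are added to $F'$.

We now derive the complexity of attaining stability. Call a formulation *$\varepsilon$-stable* if every problem (2) is feasible and has value at most $\varepsilon\|s\|$. For mixed 0–1 formulations, we use the definitions of Sect. 2 with the box of variable bounds in place of the cube, and with literals of binary variables only.

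**Theorem 2** *Computing a stable strengthening of a given 0–1 formulation is equivalent to solving (1) under polynomial-time Turing reductions. The following two tasks are also NP-hard:*

(1) *computing an $\varepsilon$-stable strengthening, where $\varepsilon>0$ is given in binary;*

(2) *computing a stable strengthening of a mixed 0–1 formulation with all data in $\{0,\pm1,\pm2\}$.*

*Proof* The equivalence follows from Theorem 1, Proposition 3 and Proposition 1(2).

For the first task, let $F'$ be an $\varepsilon$-stable strengthening of $F^*$, with LP value $\zeta$ and optimal LP solution $(z,d)$. The rows (8) have norm at most $7\cdot2^N$, so $\theta_{N,j}\ge2\zeta-7\cdot2^N\varepsilon$. By Proposition 5, every $z_j$ is within $\eta=2^{N^2+N+3}\varepsilon$ of an integer.

Let $L$ bound the norms of $t_N$ and of the rows (3), and choose $\varepsilon$ of polynomial length with $\eta L<1$. Rounding $z$ to the nearest 0–1 vector $\bar z$ changes each of these functions by less than 1. Their data are integers, so $\bar z\in Q$ and $t_N(\bar z)\le t_N(z^*)$. Hence $\bar z=z^*$.

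For the second task, let (1) encode a 3-SAT instance, with $c=0$ and $M=1$. Replace the rows (6) by continuous variables $-1\le h_{j,k}\le2$, for $1\le j,k\le N$, and the constraints

$$
2h_{j,k}=h_{j,k+1}+z_k-z_j+d_{jk},\qquad h_{j,1}\ge0 .
$$

Here $h_{j,N+1}=0$ and $d_{jj}=0$, and each equation is written as two rows. On the LP relaxation, $h_{j,1}=2^{-N}s_{N,j}$.

At every solution we have $0\le h_{j,k}<2$. So the bounds of these variables receive zero multipliers in the proof of Proposition 2, and the row $h_{j,1}$ can only become a positive multiple of $h_{j,1}-\theta(1-z_j)$. The proof of Theorem 1 now applies with $\theta_{N,j}=2^N\theta$. □

By Proposition 1(1), the pure 0–1 problem has a pseudo-polynomial algorithm. Thus continuous variables are necessary for hardness with small data, unless P = NP.

### 3.3 The number of passes

We compare the method with the following *depth-first enumeration* for (1). A node is a 0–1 string $p$ of length at most $n$, which fixes the first variables. Let $\bar c$ be the value of the incumbent, initially $\infty$.

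- The node $p$ is pruned if no $x\in[0,1]^n$ that begins with $p$ satisfies $Ax\le b$ and $c^Tx\le\bar c-1$.
- An unpruned node of length $n$ becomes the incumbent.
- Any other unpruned node is split on the next variable, and the 0-branch is explored first.

Let $T$ be the number of leaves. Call a 0–1 string *dead* if no point of $Q$ begins with it.

**Proposition 6** *There is a set $\mathcal D$ of at most $2(K+1)T$ dead strings, each of length at least 4, such that every 0–1 vector lexicographically smaller than $z^*$ begins with a member of $\mathcal D$.*

*Proof* Let $z$ be such a vector. By Proposition 3, it has $\alpha=0$. Let $x^i$ be the first block of $z$ that ends at or after the first position where $z$ and $z^*$ differ. Let $q$ be the part of $z$ before this block. Then $q$ is the corresponding part of $z^*$, possibly with its last digit lowered from 1 to 0. So at most $2(K+1)$ strings $q$ occur. Each determines a cutoff $\gamma=\gamma_i(v)$.

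No feasible point $x'$ of (1) with $x'\le_{\rm lex}x^i$ has $c^Tx'\le\gamma$. Otherwise, the extension property applied to $(q,x')$ would give a 0–1 point of $Q$ below $z^*$.

Let $p$ be the leaf with which $x^i$ begins. If $p$ has length $n$, then $p=x^i$, and $(q,p)$ is dead by the previous paragraph. Otherwise $p$ was pruned. The incumbent at that time, if there was one, is lexicographically smaller than $x^i$, so $\bar c-1\ge\gamma$. Again $(q,p)$ is dead. We take $\mathcal D$ to be the set of all strings $(q,p)$ obtained in this way. □

**Theorem 3** *Apply passes to $F^*$, with the steps in any order.*

(1) *With rounded steps, after at most $8(K+1)T+1$ passes the LP relaxation has a unique optimal solution, which is integral and has $z=z^*$.*

(2) *With exact steps, the LP value converges to $t_N(z^*)$.*

*Proof* Let $\zeta_m$ be the minimum of $t_m$ over the current LP relaxation. It never decreases. For the first part we use the following claim.

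*Claim. Let $m\ge2$ and $2\nu\in\mathbb Z$, and suppose that $\zeta_m>\nu-\frac12$ before a pass. After the pass, $\zeta_m\ge\nu$, and every LP point with $t_m=\nu$ has integral $z_1,\dots,z_m$.*

By (7), the step on the row (8) and the literal $1-z_j$ sets $\theta_{m,j}$ to the rounded-up minimum of $2t_m$ over the face $z_j=0$. So $\theta_{m,j}\ge2\nu$ for all $j\le m$ after the pass. An LP point with $t_m\le\nu$ then satisfies the hypothesis of Proposition 5 with $\varepsilon=0$, and its first $m$ coordinates are integral. Its value $t_m$ is an integer in $(\nu-\frac12,\nu]$ and hence equals $\nu$. This proves the claim.

Suppose that $\zeta_N\ge L$ for an integer $L$ with $0\le L<t_N(z^*)$. Initially we take $L=0$. The $N$-digit binary expansion of $L$ begins with some $p\in\mathcal D$. Let $p$ have length $m$ and value $\pi$. Since

$$
\pi2^{N-m}\le L\le t_N<2^{N-m}(t_m+1)
$$

on the LP relaxation, we have $\zeta_m>\pi-1$.

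Apply the claim in four successive passes, with $\nu=\pi-\frac12$, $\pi$, $\pi+\frac12$ and $\pi+1$. In the first three passes it yields $\zeta_m>\nu$, because a point with $t_m=\nu$ would have integral $z_1,\dots,z_m$. This is impossible when $\nu$ is not an integer, and for $\nu=\pi$ the point would begin with the dead string $p$. The fourth pass yields $\zeta_m\ge\pi+1$, so $\zeta_N\ge(\pi+1)2^{N-m}$.

Take this number as the new $L$. The string $p$ cannot be used again. Hence $\zeta_N=t_N(z^*)$ after at most $4|\mathcal D|$ passes. One more application of the claim, with $m=N$ and $\nu=t_N(z^*)$, proves the first part.

For the second part, let $\zeta^{(r)}$ be the LP value after pass $r$, and let $\zeta\le t_N(z^*)$ be the limit. After pass $r+1$ we have $\theta_{N,j}\ge2\zeta^{(r)}$ for all $j$. An accumulation point of optimal LP solutions therefore lies in $P(F^*)$, has $t_N=\zeta$, and satisfies $s_{N,j}\ge2\zeta(1-z_j)$ for all $j$. It is integral by Proposition 5, so $\zeta=t_N(z^*)$. □

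A pass that tries each pair once solves polynomially many linear programs. For rounded steps they have polynomial size, by Proposition 1. The total time is then $T$ times a polynomial in the input length.

## 4 The order of the steps

In Sect. 3, each relevant row could change in only one coefficient, and so the order did not matter. We now let two coefficients compete for the slack of one row.

### 4.1 Monotone networks

A *network* consists of finitely many *registers*, partitioned into *cells*. A state assigns a rational number $\theta_k\ge0$ to each register $k$. We write $C(k)$ for the cell of $k$, and $\theta(C)=\sum_{k\in C}\theta_k$.

Each cell $C$ has a set $I_C$ of input registers, which contains no register of $C$ and at most one register of any other cell. It also has a *gate* $G_C$ of one of two types:

- a *max gate* is the maximum of finitely many rational affine functions $g_0+\sum_{l\in I_C}g_l\theta_l$, with $g_l\ge0$ for $l\in I_C$;
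- a *min gate* is $\min_{l\in I_C}\theta_l$, with $I_C\ne\emptyset$.

*Updating* a register $k\in C$ adds $\max\{0,\,G_C(\theta)-\theta(C)\}$ to $\theta_k$.

A network comes with an initial state and a positive integer $W$ that bounds $\theta(C)$ and $G_C(\theta)$ from above in all reachable states. It also has an *output register* $r$, which forms a cell by itself and has at least one input.

**Proposition 7** *Given a network, one can construct in polynomial time a 0–1 formulation $F(\theta)$, which depends on the state, and an affine objective, such that the following hold in every reachable state.*

(1) *Each register $k$ has a variable $y_k$, and each cell $C$ has a row $s_C$. The exact step $(s_{C(k)},y_k)$ turns $F(\theta)$ into $F(\theta')$, where $\theta'$ results from updating $k$. All other steps change nothing.*

(2) *The integer optimum is 1. The LP value is 1 if $\theta_r\ge1$. It is 0 if $\theta_r=0$ and $G_{\{r\}}(\theta)\le0$.*

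*If $\theta$ is integral, then $F(\theta)$ has integer data.*

*Proof* For each cell take two binary variables $w_C^+,w_C^-$, and abbreviate $w_C=W(w_C^+-w_C^-)$. The row of the cell is

$$
s_C=w_C-\sum_{k\in C}\theta_ky_k\ge0 .
$$

For each register $k\in C$, form the following list $\mathcal L_k$ of homogeneous conditions:

- $y_l\ge y_k$ for $l\in C$, and $y_l\le0$ for $l\notin C\cup I_C$;
- for a max gate, $2y_l=y_k$ for all $l\in I_C$, and $w_C\ge g_0y_k+2\sum_{l\in I_C}g_lw_{C(l)}$ for each of its affine functions;
- for a min gate, $2\sum_{l\in I_C}y_l=y_k$ and $w_C\ge2\sum_{l\in I_C}w_{C(l)}$.

Write these conditions as inequalities $\rho\ge0$, with $\rho$ linear and integral. Let the positive integer $M$ bound all $|\rho|$ on the cube. For each $\rho$ in $\mathcal L_k$, take four new binary variables and impose, as two rows, the equation

$$
\rho+2M(1-y_k)=M(\kappa_1+\kappa_2+\kappa_3+\kappa_4).\tag{9}
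$$

If $y_k\le\frac12$, equation (9) can always be satisfied with $\kappa\in[0,1]^4$. If $y_k=1$, it can be satisfied exactly when $\rho\ge0$. The formulation $F(\theta)$ consists of the rows $s_C$ and (9).

Consider the 0–1 points with $y=0$, $w^+=w^-$, and exactly two ones in each quadruple $\kappa$. They are solutions at which all rows are tight. Every literal other than the $y_k$ equals 1 at one of them. So steps with these literals change nothing.

Now consider the face $y_k=1$, where $k\in C$. On it, $\mathcal L_k$ holds. So $y_l=1$ for $l\in C$, and $y_l\le\frac12$ for all other $l$. The lists of the other registers of $C$ coincide with $\mathcal L_k$ on this face, and the remaining lists impose no restriction.

For $l\in I_C$, the row of $C(l)$ reads $w_{C(l)}\ge\theta_ly_l$. Together with $\mathcal L_k$ this gives $w_C\ge G_C(\theta)$, and the row $s_C$ gives $w_C\ge\theta(C)$.

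Conversely, put $y_l=\frac12$ for all inputs of a max gate, or for one minimizing input of a min gate. Put $y_l=0$ for the other registers outside $C$. Make the rows of all other cells tight, and take

$$
w_C=\max\{\theta(C),G_C(\theta)\}.\tag{10}
$$

All these values of $w$ lie in $[0,W]$, so we obtain a point of the face. Hence $\delta(s_C,y_k)=\max\{0,G_C(\theta)-\theta(C)\}$, and $\delta(s,y_k)=0$ for every other row $s$. This proves (1).

The objective is $w_{\{r\}}+1-y_r$. Since $r$ has an input, $\mathcal L_r$ excludes 0–1 points with $y_r=1$. So the integer optimum is 1, attained at the solutions above. By the row $s_{\{r\}}$, the LP value is at least $\min\{1,\theta_r\}$. By (10) with $k=r$, it is at most $\max\{\theta_r,G_{\{r\}}(\theta)\}$. This proves (2). □

Below we use the name of a register also for its value. Every register forms its own cell unless stated otherwise.

### 4.2 Finding the best order

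We reduce from the following problem, which is PSPACE-complete [21]. Given a 3-CNF formula and two satisfying assignments, decide whether one can be transformed into the other by changing one variable at a time, through satisfying assignments only.

**Theorem 4** *Given a 0–1 formulation with integer data and an objective, it is PSPACE-complete to decide whether some sequence of rounded steps makes the LP value equal to the integer optimum. For exact steps, the problem is PSPACE-hard.*

*Proof* By Proposition 1, the formulations reached by rounded steps have polynomial size. The integer optimum can be computed in polynomial space, and the steps can be guessed one at a time. Membership follows from Savitch's theorem.

For hardness, let the formula have $n$ variables. We may assume that no clause contains a literal $a$ together with its negation $\bar a$. Regard the two assignments as sets $S,S'$ of true literals, and put $H=3\cdot2^n$. We use the following network.

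| Cell | Gate |
|---|---|
| $\{p_a,p_{\bar a}\}$, for each variable | $2\tau$ |
| $g_D$, for each clause $D$ | $\max_{a\in D}p_a$ |
| $h_a$, for each $a\in S'$ | $\max\{H,p_a\}$ |
| $u$ | $\tau+1$ |
| $e$ | $H+1$ |
| $\tau$ | the minimum of $u$, $e$ and all $g_D$, $h_a$ |
| $r$ | $\tau-H$ |

Initially $\tau=1$, $p_a=2$ for $a\in S$, and all other registers are 0.

All values remain integers, so exact and rounded steps coincide. Since the gates are monotone, we always have $p_a+p_{\bar a}\le2\tau$, and the registers $g_D,h_a,u,e$ never exceed their gates. In particular, $\tau$ grows in unit increments and $\tau\le H+1$. So we may take $W=2H+2$.

By Proposition 7, the gap can be closed if $\tau$ can reach $H+1$, and otherwise the LP value stays 0. It remains to show that $\tau$ can reach $H+1$ exactly when $S$ can be transformed into $S'$.

Suppose that $\tau$ reaches $H+1$. Put $S_0=S$. For $1\le t\le H$, let $S_t$ be the set of literals with $p_a\ge t+1$ at the moment when $\tau$ moves from $t$ to $t+1$. At that moment every $g_D$ is at least $t+1$, so $S_t$ meets every clause. At the same moment $p_a+p_{\bar a}\le2t$, and $p_a\ge t$ for $a\in S_{t-1}$. Hence no literal of $S_t$ has its negation in $S_{t-1}\cup S_t$.

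Thus each $S_t$ defines a nonempty subcube of satisfying assignments, and consecutive subcubes intersect. The registers $h_a$ force $S'\subseteq S_H$. So $S$ can be transformed into $S'$.

Conversely, suppose that there is a transformation. We may assume that it has fewer than $2^n$ changes. A *tick* updates all $g_D$, $h_a$, $u$, $e$, then $\tau$, and then one chosen register in each pair $\{p_a,p_{\bar a}\}$. Between ticks we have $p_a+p_{\bar a}=2\tau$. Call $p_a-\tau$ the *lead* of $a$, so that $a$ and $\bar a$ have opposite leads.

If $\tau<H$ and each clause contains a literal of positive lead, then a tick increases $\tau$ by 1. For each variable, we can choose which of its two leads rises by 1 in this tick.

We keep the leads of the true literals in $\{1,2\}$. To change a variable, we lower the lead of its true literal to $-1$, which takes at most three ticks. Meanwhile every clause is satisfied by another variable, because the assignments before and after the change are both satisfying.

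In this way we arrive at $S'$ while $\tau<H$. We keep this assignment until $\tau=H$. Then $p_a\ge H+1$ for all $a\in S'$, and one more tick gives $\tau=H+1$. □

### 4.3 Termination in cyclic order

The *cyclic method* repeats the same pass of exact steps until nothing changes. The pass takes the variables in the order of their indices, and for each variable it tries both literals with all rows.

A two-counter machine has finitely many instructions and two nonnegative integer counters. An *increment* adds 1 to a counter and moves to a given instruction. A *test* checks whether a counter is positive, decreases it by 1 if so, and moves to one of two given instructions accordingly. The *halting instruction* repeats forever. There is a fixed such machine for which it is undecidable whether it reaches the halting instruction from the initial counters $(\nu,0)$ [22].

**Theorem 5** *There are constants $n_0$ and $R_0$ such that termination of the cyclic method is undecidable for formulations with integer data, $n_0$ binary variables and $R_0$ rows. This holds even under the promise that, for a given objective, the method either terminates with the gap closed or runs forever without changing the LP value.*

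*Proof* Describe a configuration of the machine by a vector $\xi$ that consists of the indicator vector of the current instruction and the two counters. Let $\eta(\xi)$ extend $\xi$ by one entry for each test, namely the minimum of its indicator and its counter. This entry is 1 if the test is current and succeeds, and 0 otherwise. Therefore the next configuration is $B\eta(\xi)$ for a fixed integer matrix $B$.

Fix a rational $\lambda>0$ with $\lambda\sum_j|B_{ij}|\le\frac12$ for all $i$. Let $\xi^1$ be the initial configuration divided by $8(\nu+1)$, and define

$$
\eta^t=\eta(\xi^t),\qquad \xi^{t+1}=\lambda B\eta^t .
$$

Since $\eta$ is positively homogeneous, $\xi^t$ is a positive multiple of the $t$-th configuration. Also,

$$
\|\xi^t\|_\infty=\|\eta^t\|_\infty\le2^{-t-2}.\tag{11}
$$

Registers cannot decrease, so we store these vectors as deviations from the increasing sequence $\beta_t=1-2^{-t}$. The network has four groups of registers, listed in the order in which they are updated.

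1. *Registers $Y_0$ and $Y_j^\pm$, for the entries $j$ of $\eta$.* The gate of $Y_0$ is $X_0$. If $\eta_j=\xi_i$, the gate of $Y_j^\pm$ is $X_i^\pm$. If $\eta_j=\min\{\xi_i,\xi_{i'}\}$, the gates of $Y_j^+$ and $Y_j^-$ are $\min\{X_i^+,X_{i'}^+\}$ and $\max\{X_i^-,X_{i'}^-\}$.

2. *Registers $X_0$ and $X_i^\pm$, for the entries $i$ of $\xi$.* The gate of $X_0$ is $\max\{r,(1+Y_0)/2\}$. The gate of $X_i^\pm$ is the maximum of $r$ and
$$
\frac{1+Y_0}2+\lambda\sum_{j:B_{ij}>0}B_{ij}(Y_j^\pm-Y_0)+\lambda\sum_{j:B_{ij}<0}|B_{ij}|(Y_j^\mp-Y_0).\tag{12}
$$

3. *Registers $p$, $h$, $q$, in this order.* The registers $p$ and $q$ form one cell, with gate $\max\{X_0,h\}$. The gate of $h$ is $X^+_{\rm halt}$, where the index refers to the halting instruction.

4. *Registers $u$, $e$, $r$, in this order.* Their gates are $2r+q$, $1$ and $\min\{u,e\}$.

Initially $X_0=\frac12$, $X_i^\pm=\frac12\pm\xi_i^1$, and all other registers are 0. By the choice of $\lambda$, (12) is a convex combination of 1 and registers. So the gates are admissible, $u\le3$, and all other cells have sum at most 1. We take $W=3$.

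Apply Proposition 7, and number the variables so that the $y_k$ appear in the above order. A pass of the cyclic method then updates every register once, in that order. Exact steps commute with positive scaling of rows, so we may clear denominators. The numbers of variables and rows do not depend on $\nu$.

We claim that, as long as $r=0$ at its start, pass $t$ sets

$$
Y_0=\beta_t,\qquad Y_j^\pm=\beta_t\pm\eta_j^t,\qquad X_0=\beta_{t+1},\qquad X_i^\pm=\beta_{t+1}\pm\xi_i^{t+1}.
$$

By induction, these are the values of the gates. They exceed the previous values of the registers, by (11) and

$$
\beta_{t+1}-\beta_t=2^{-t-1}>2^{-t-2}+2^{-t-3}.
$$

So the updates assign them, which proves the claim.

Suppose that $q=r=0$ and $h\le\beta_t$ at the start of pass $t$, as is the case for $t=1$. The third group then successively receives

$$
p=\beta_{t+1},\qquad h=\beta_{t+1}+\xi^{t+1}_{\rm halt},\qquad q=\xi^{t+1}_{\rm halt}.
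$$

If the machine never halts, it follows that $q=u=r=0$ forever. The register $X_0$ changes in every pass, so the method does not terminate. By Proposition 7, the LP value stays 0.

If the machine halts, $q$ becomes positive in some pass, and so does $r$. From then on, $r$ at least doubles in each pass until it reaches 1. The next pass sets all $X$-registers, $h$ and $p+q$ to 1, and sets $u=2+q$. The pass after it sets all $Y$-registers to 1. No update is possible afterwards. So the method terminates, and the LP value equals the integer optimum 1. □

## 5 Conclusion and future work

After a polynomial-size reformulation, rounded LP-based coefficient strengthening solves every 0–1 program without cuts or branching. Its running time is within a polynomial factor of the fixed-order depth-first enumeration of Sect. 3.3. The same reformulation shows that, unless P = NP, no algorithm computes a stable strengthening in polynomial time. For the method on its own, choosing a gap-closing order of rounded steps is PSPACE-complete, and termination of exact steps in cyclic order is undecidable. These are worst-case statements. We do not propose $F^*$ as a practical model, and we report no experiments.

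Three questions remain open. The first is whether stable strengthenings can be computed in polynomial time for packing or covering formulations, or for a fixed number of rows. The second is whether Theorem 3 extends to trees with a dynamic branching rule. Finally, the formulations of Sect. 4 would be simplified by other reductions, such as rounding implied bounds during probing. We do not know whether Theorems 4 and 5 persist for a presolver that includes them.
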